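# An operator preconditioner for Matérn kernel regression on arbitrary point sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of kernel regression with a Matérn kernel in fixed dimension. Existing guarantees of near-linear cost require evenly spread points and an integer Sobolev order. We remove both restrictions. For any $N$ distinct points, any smoothness and any noise variances, zero included, we solve the kernel system to relative accuracy $\varepsilon$ with $N\,\mathrm{polylog}(N/\varepsilon)$ operations in exact arithmetic. The bound depends neither on the geometry of the points nor on the condition number. The method comes from physics-informed machine learning, where training is fast if the tangent kernel inverts the *Hermitian square* of the operator in the loss. Given the kernel, we construct such an operator on the data.

## 1 Introduction

Kernel regression, also known as kriging or Gaussian process regression, is a basic tool in statistics, numerical analysis and machine learning (Rasmussen & Williams, 2006). For spatial data the usual kernels are those of the Matérn family, whose native spaces are the Sobolev spaces $H^s(\mathbb R^d)$. Fitting $N$ observations requires solving a dense $N\times N$ system. Cholesky factorization takes $O(N^3)$ operations. Iterative methods are slowed by a condition number that becomes arbitrarily large when points cluster and the noise is small.

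Much faster methods are known under additional assumptions. Stein et al. (2012) proved that difference filters make the condition number bounded for certain smoothness orders, either on regular grids or in one dimension. Schäfer et al. (2021a;b) obtained near-linear factorizations for Green's functions of elliptic operators of integer order, with constants that depend on how homogeneous the points are. Fefferman et al. (2016) fit a $W^{m,p}(\mathbb R^d)$ function to data at arbitrary points in $O(N\log N)$ operations. They require $p>d$, which excludes the Hilbert case $p=2$ as soon as $d\ge2$.

Can the Matérn system be solved in near-linear time for *every* set of points? To our knowledge, this has remained open even in the plane. The question matters for data collected along tracks, near interfaces or in clusters. The difficulty is that a tight cluster measures derivatives in some directions and not in others, so nearby observations need not shield a point from distant ones.

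We answer the question using an idea of De Ryck et al. (2024). They showed that gradient descent on a physics-informed loss is governed by $\mathcal D^*\mathcal D\circ TT^*$, where $\mathcal D$ is the differential operator and $TT^*$ is the tangent kernel operator. They then adapt the model so that its kernel approximates the Green's function of $\mathcal D^*\mathcal D$. In regression the kernel is prescribed, but we are free to insert an operator into the loss. Our contributions are as follows.

- We show that, outside a subspace of small dimension, the operator associated with the Matérn kernel almost commutes with cutoff functions. As a result, the inverse kernel matrix splits into two overlapping parts, with an error that does not depend on the points.
- By iterating this splitting, we construct in near-linear time a filter $\mathbb D$ whose Hermitian square equals the inverse kernel matrix up to a factor $1+\varepsilon$.
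- We show that the kernel matrix can be applied with *relative* spectral accuracy, at a cost that is also independent of the points.
- We deduce near-linear algorithms for regression, for sampling the Gaussian process and for minimal-norm interpolation in $H^s(\mathbb R^d)$, for every real $s>d/2$.

## 2 Analyzing kernel regression in terms of a Hermitian square.

**Setting.** Fix $d\ge2$ and $\nu>0$, and put $s=\nu+d/2$. The Matérn kernel is

$$k(x,x')=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t-|x-x'|^2/(4t)}\,dt.\tag{2.1}$$

It is the Green's function of $\mathcal D^*\mathcal D$, where $\mathcal D=c_0(1-\Delta)^{s/2}$ and $c_0^{-2}=(4\pi)^{d/2}\Gamma(s)/\Gamma(\nu)$. Equivalently, it is the reproducing kernel of $\mathcal H=H^s(\mathbb R^d)$ with norm $\|F\|=\|\mathcal DF\|_{L^2}$.

Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ consist of $N\ge2$ distinct points, and let $\Sigma\succeq0$ be a diagonal matrix of noise variances. Given $y\in\mathbb R^N$, we seek

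$$\alpha^*=\mathbb K^{-1}y,\qquad\mathbb K=k(X,X)+\Sigma.\tag{2.2}$$

The regression function is then $F^*=\sum_i\alpha_i^*k(\cdot,x_i)$. Since $X$ is arbitrary, other length scales are covered by rescaling it. The case $d=1$ is covered by placing the points on a line in the plane.

We count exact arithmetic operations, comparisons, square roots and evaluations of $k$ at unit cost. The constants $c,C$, and those implied by $O(\cdot)$, depend only on $d$ and $\nu$. We write $\|v\|_{\mathbb K}^2=v^\top\mathbb Kv$. For positive definite matrices, $\mathbb A\approx_\Lambda\mathbb A'$ means $\Lambda^{-1}\mathbb A'\preceq\mathbb A\preceq\Lambda\mathbb A'$.

**Gradient descent with a filtered loss.** Consider the linear model $T\theta=F|_X+\Sigma^{1/2}e$ with parameter $\theta=(F,e)\in\mathcal H\times\mathbb R^N$. Its tangent kernel is $TT^*=\mathbb K$. For an injective matrix $\mathbb D$, which we call a *filter*, define

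$$L(\theta)=\tfrac12|\mathbb D(T\theta-y)|^2.\tag{2.3}$$

Gradient descent from zero with unit step size produces $\theta_j=T^*\alpha_j$, where

$$\alpha_{j+1}=\alpha_j+\mathbb D^\top\mathbb D(y-\mathbb K\alpha_j),\qquad\alpha_0=0.\tag{2.4}$$

The fixed point is $\alpha^*$ for every filter. Convergence is determined by $\mathbb D^\top\mathbb D\,\mathbb K$, which is self-adjoint for $\|\cdot\|_{\mathbb K}$. This is the discrete form of the operator in De Ryck et al. (2024, Theorems 2.3 and 2.4). We therefore look for a fast filter with $\mathbb D^\top\mathbb D\approx\mathbb K^{-1}$. On the whole space, $\mathcal D$ has the corresponding property exactly, and our task is to transfer it to $X$.

**Locality of $\mathcal D$ up to finite rank.** The property that we transfer is locality. Let $\eta\le1/4$ be the reciprocal of a positive integer and let $\delta\in[\eta/2,\eta]$. Let $\varphi$ be the probability density proportional to $(1-4t^2)_+^{\lceil s\rceil+1}$. For a center $x_0$ and a radius $\rho>0$, set

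$$b=\mathbf 1_{[-1-\delta/2,\,1+\delta/2]}*\delta^{-1}\varphi(\cdot/\delta),\qquad\vartheta(x)=\prod_{i=1}^d b\Big(\frac{(x-x_0)_i}{\rho}\Big).\tag{2.5}$$

The function $\vartheta$ is piecewise polynomial with values in $[0,1]$. It equals $1$ for $|x-x_0|_\infty\le\rho$ and vanishes for $|x-x_0|_\infty\ge(1+\delta)\rho$.

For a constant $C_0$, put $M=C_0/\eta$ and $h=\eta^3/C_0$. A *grid for $\vartheta$* is the intersection of any translate of $h\rho\mathbb Z^d$ with the cube $|x-x_0|_\infty\le4M\rho$. Whatever the radius $\rho$, its cardinality is at most

$$r=\lceil 8M/h+1\rceil^d=O(\eta^{-4d}).\tag{2.6}$$

The constant $C_0$ is fixed by the following lemma (proved in **SM** A.1).

**Lemma 2.1.** *There is $C_0=C_0(d,\nu)$ such that every complex-valued $F\in H^s(\mathbb R^d)$ that vanishes on a grid for $\vartheta$ satisfies*

$$\|\mathcal D(\vartheta F)-\vartheta\,\mathcal DF\|_{L^2}\le\eta\|F\|.\tag{2.7}$$

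**Splitting the inverse kernel matrix.** For a finite set $Z\subset\mathbb R^d$, let $\mathcal H_Z$ be the space of functions in $\mathcal H$ that vanish on $Z$. Its reproducing kernel is

$$k_Z(x,x')=k(x,x')-k(x,Z)k(Z,Z)^{-1}k(Z,x').$$

For $Y\subset X$ disjoint from $Z$, the matrix $\mathbb K_{Y|Z}=k_Z(Y,Y)+\Sigma_Y$ is positive definite. Here $\Sigma_Y$ is the restriction of $\Sigma$ to $Y$. In particular, $\mathbb K_{X|\emptyset}=\mathbb K$. Define

$$\chi_1=\frac{2\vartheta}{1+\vartheta^2},\qquad\chi_2=\frac{1-\vartheta^2}{1+\vartheta^2},\qquad Y_i=\{x\in Y:\chi_i(x)\ne0\},\tag{2.8}$$

so that $\chi_1^2+\chi_2^2=1$. Let $E_i:\mathbb R^Y\to\mathbb R^{Y_i}$ be the map $f\mapsto(\chi_if)|_{Y_i}$. Lemma 2.1 leads to the following theorem (proved in **SM** A.2).

**Theorem 2.2.** *Let $W$ be a finite set that is disjoint from $Y$ and contains a grid for $\vartheta$. Then*

$$\sum_{i=1}^2E_i^\top\,\mathbb K_{Y_i|W}^{-1}\,E_i\ \approx_\Lambda\ \mathbb K_{Y|W}^{-1},\qquad\Lambda=\Big(\frac{1+\eta}{1-\eta}\Big)^2.\tag{2.9}$$

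**Remark 2.3.** The grid consists of auxiliary points at which nothing is observed. The data points enter the proof only because multiplication by $\chi_i$ commutes with restriction to $Y$. This is why no regularity of $Y$ is needed.

## 3 Preconditioning and solving the kernel system in near-linear time.

Theorem 2.2 replaces one problem by two smaller ones, at the price of a correction of rank at most $r$ and a factor $1+O(\eta)$. With $\eta$ of order $1/\log N$, we can afford $O(\log N)$ levels of such splittings.

**Choice of the cutoff.** The two parts must be balanced and must share few points. This can always be arranged (see **SM** B.1 for the proof).

**Lemma 3.1.** *Let $\gamma=1/(2\cdot3^d)$. For any set $Y$ of $n\ge2$ points, one can find $x_0$, $\rho$ and $\delta\in[\eta/2,\eta]$ in $O(n\log n+1/\eta)$ operations such that*

$$|Y_1|,|Y_2|\le(1-\gamma)n,\qquad|Y_1|+|Y_2|\le(1+\eta)n.\tag{3.1}$$

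**Construction of the filter.** Given $0<\varepsilon\le1$, put $J=\lceil\gamma^{-1}\ln N\rceil$ and $\eta=1/\lceil10J/\varepsilon\rceil$. For $Y\subset X$ and a finite set $Z$ disjoint from $Y$, we define $\mathbb D_{Y|Z}$ recursively.

1. If $|Y|\le r$, let $\mathbb D_{Y|Z}$ be the inverse of the lower Cholesky factor of $\mathbb K_{Y|Z}$, and stop.
2. Otherwise, choose $\vartheta$ by Lemma 3.1. Choose a grid $\mathcal G$ for $\vartheta$ that avoids $Y$, and put $W=Z\cup\mathcal G$.
3. Construct $\mathbb D_{Y_1|W}$ and $\mathbb D_{Y_2|W}$, and define $\mathbb Bf=(\mathbb D_{Y_1|W}E_1f,\ \mathbb D_{Y_2|W}E_2f)$.
4. Compute a matrix $V$ with at most $r$ columns such that $\mathbb K_{Y|Z}=\mathbb K_{Y|W}+VV^\top$. Store $V$ and $\mathbb P=(I+V^\top\mathbb B^\top\mathbb BV)^{-1}V^\top\mathbb B^\top\mathbb B$, and set

$$\mathbb D_{Y|Z}f=\big(\mathbb B(f-V\mathbb Pf),\ \mathbb Pf\big).\tag{3.2}$$

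Thus the filter subtracts a fitted low-rank trend, cuts the remainder into two pieces and filters each piece. Its properties are collected in the next theorem (proved in **SM** B.2).

**Theorem 3.2.** *For all $X$, $\Sigma$ and $0<\varepsilon\le1$, the filter $\mathbb D=\mathbb D_{X|\emptyset}$ has $O(N\log N)$ rows and satisfies*

$$\mathbb D^\top\mathbb D\approx_{1+\varepsilon}\mathbb K^{-1}.\tag{3.3}$$

*It is constructed deterministically in $O(N\varepsilon^{-8d}\log^{8d+4}N)$ operations. Each of $\mathbb D$ and $\mathbb D^\top$ can then be applied in $O(N\varepsilon^{-4d}\log^{4d+1}N)$ operations.*

By (3.3), each step of (2.4) multiplies the error $\|\alpha_j-\alpha^*\|_{\mathbb K}$ by at most $\varepsilon$. A filter of constant accuracy therefore suffices for a solver of high accuracy.

**Fast products with relative accuracy.** Each step also requires a product with $\mathbb K$. The usual entrywise error bounds of multipole methods would bring in the smallest eigenvalue of $\mathbb K$, and with it the geometry of $X$. We avoid this by using a tree whose cuts never pass through a tight cluster. This gives the following lemma (proved in **SM** B.3).

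**Lemma 3.3.** *For all $X$, $\Sigma$ and $0<\tau\le1/2$, there is a symmetric matrix $\widetilde{\mathbb K}$ with*

$$(1-\tau)\mathbb K\preceq\widetilde{\mathbb K}\preceq(1+\tau)\mathbb K\tag{3.4}$$

*that can be set up and applied deterministically in $O(N\log^{2d+1}(N/\tau))$ operations.*

Running (2.4) with $\widetilde{\mathbb K}$ yields our main result (proved in **SM** B.4).

**Theorem 3.4.** *Let $X\subset\mathbb R^d$ be any set of $N$ distinct points, let $\Sigma\succeq0$ be diagonal and let $0<\varepsilon\le1$. Each of the following tasks takes $O(N\log^{8d+4}(N/\varepsilon))$ operations.*

1. *Given $y$, compute deterministically a vector $\alpha$ with $\|\alpha-\mathbb K^{-1}y\|_{\mathbb K}\le\varepsilon\|\mathbb K^{-1}y\|_{\mathbb K}$.*
2. *Given $O(N\log N)$ independent standard normal variables, compute a centered Gaussian vector whose covariance lies between $(1-\varepsilon)\mathbb K$ and $(1+\varepsilon)\mathbb K$.*

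**Fitting a Sobolev function to data.** Let $\Sigma=0$. Then $F^*$ is the interpolant of least $H^s$ norm, and $\|F^*\|^2=y^\top\mathbb K^{-1}y$. For $F=\sum_i\alpha_ik(\cdot,x_i)$, part 1 gives

$$\sup_{\mathbb R^d}|F-F^*|\le\|F-F^*\|\le\varepsilon\|F^*\|,\qquad\big|y^\top\alpha-\|F^*\|^2\big|\le\varepsilon\|F^*\|^2.$$

Hence the optimal extension and the trace norm are computable to any accuracy in near-linear time. This covers the case $p=2$ of the fitting problem of Fefferman et al. (2016), with additional logarithmic factors in the cost.

**Other kernels and linearized networks.** Suppose that a kernel $\Theta$ satisfies $a_1k\preceq\Theta\preceq a_2k$ for constants $a_1,a_2>0$. By (3.3), the same filter gives

$$\kappa\big(\mathbb D^\top\mathbb D\,(\Theta(X,X)+\Sigma)\big)\le(1+\varepsilon)^2\,\frac{\max(a_2,1)}{\min(a_1,1)}$$

for every $X$, where $\kappa$ is the ratio of the extreme eigenvalues. This includes all stationary kernels with spectral density comparable to $(1+|\xi|^2)^{-s}$. On the sphere, it also includes the neural tangent kernel of a fully connected ReLU network with biases, whose native space is that of (2.1) with $\nu=1/2$ (Chen & Xu, 2021). For such a linearized network, gradient descent on (2.3) with a suitable step size converges at a rate independent of the training set.

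## 4 Discussion.

**Summary.** Every Matérn kernel matrix in fixed dimension is, up to a factor $1+\varepsilon$, the inverse of the Hermitian square of a fast filter. Inserting this filter into the loss leaves the regression function unchanged and makes gradient descent well-conditioned. The resulting solver has near-linear cost for all point sets and noise levels.

**Related Work.** The principle of matching the tangent kernel with a Hermitian square is taken from De Ryck et al. (2024), who apply it to PDE residuals. Preconditioning through the loss also appears in Yu et al. (2023), He et al. (2026) and Wen et al. (2026). Discrete differential operators were used to precondition kernel matrices by Dyn et al. (1986), Stein et al. (2012) and Chen (2013). These works do not give a bound that is uniform over scattered points in dimension $d\ge2$.

The closest complexity results are those of Schäfer et al. (2021a;b) and Fefferman et al. (2016), described in the introduction. Angleitner et al. (2023) prove that inverses of certain kernel interpolation matrices admit hierarchical approximations, which is an existence result. Hierarchical direct solvers (Ambikasaran et al., 2016; Minden et al., 2017) use low-rank updates, as we do. Their ranks grow with the number of points along a cut, which leads to costs of about $N^{3/2}$ in the plane.

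Several of our tools have earlier sources. Recursive conditioning on auxiliary points underlies the multi-resolution approximation of Katzfuss (2017), and overlapping decompositions for kernel interpolation appear in Beatson et al. (2001). Theorem 2.2 is a form of the IMS localization formula (Cycon et al., 1987). Lemma 3.1 is a variant of a standard separator argument (Har-Peled, 2011), and our grids play a role similar to the portals of Arora (1998). Lemma 3.3 is a relative error analysis of the fast multipole method (Greengard & Rokhlin, 1987; Callahan & Kosaraju, 1995).

**Limitations and Future Work.** Our bounds count exact operations, and we have not analyzed rounding errors. The logarithmic exponents are large and the constants grow quickly with $d$, so we make no claim of practical speed. Under their additional assumptions, Schäfer et al. (2021b) obtain the smaller exponent $2d$.

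Our filter is fast to apply but is not a sparse matrix. We do not know whether a filter with bounded stencils always exists, or whether $O(N\log N)$ operations suffice for a bounded condition number. Computing $\log\det\mathbb K$ to high accuracy for arbitrary points is another natural problem.

---

# Supplementary material

## A Details for Section 2

### A.1 Proof of Lemma 2.1

After translating and dilating, we may assume that $x_0=0$, $\rho=1$ and $\mathcal D=(\mu^2-\Delta)^{s/2}$ for some $\mu>0$. We keep the notation $\|F\|=\|\mathcal DF\|_{L^2}$. The constants below are independent of $\mu$, $\eta$ and $C_0$, and we assume $C_0\ge\lceil s\rceil$.

Put $Q_R=[-R,R]^d$, $m=\lceil s\rceil-1$ and $|F|_s=\|(-\Delta)^{s/2}F\|_{L^2}$. Then $\|F\|$ is comparable to $\mu^s\|F\|_{L^2}+|F|_s$. Let $|F|_{s,Q}$ be the Sobolev–Slobodeckij seminorm of order $s$ on a cube $Q$. For cubes with disjoint interiors, $\sum_Q|F|_{s,Q}^2\le C|F|_s^2$.

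We use the Bramble–Hilbert lemma for integer and fractional orders (Dupont & Scott, 1980), combined with the Sobolev embedding. It states that on each cube $Q$ of side $\ell$ there is a polynomial $P$ of degree at most $m$ with

$$\sup_Q|F-P|\le C\ell^\nu|F|_{s,Q}.\tag{A.1}$$

*Step 1: $F$ is small near the cutoff.* This is the usual estimate for functions with many zeros (cf. Narcowich et al., 2005). Cover $Q_{3M}$ by cubes $Q\subset Q_{4M}$ of side $(m+1)h$ with disjoint interiors. Each contains a tensor grid of $(m+1)^d$ zeros of $F$ with spacing $h$. The polynomial in (A.1) is bounded by $Ch^\nu|F|_{s,Q}$ at these zeros. By Lagrange interpolation it obeys such a bound on all of $Q$, and hence so does $F$. Squaring, integrating and summing gives

$$\|F\|_{L^2(Q_{3M})}\le Ch^s|F|_s.\tag{A.2}$$

*Step 2: near and far parts.* Fix a smooth function $\psi$ with values in $[0,1]$ that equals $1$ on $Q_1$ and is supported in $Q_2$. Put $G=\psi(\cdot/M)F$ and $H=F-G$. Multiplication by $\psi$ is bounded from $H^s(Q_3)$ to $H^s(\mathbb R^d)$. By scaling,

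$$|G|_s\le C\big(|F|_s+M^{-s}\|F\|_{L^2(Q_{3M})}\big).$$

Together with (A.2) and $\mu^s\|G\|_{L^2}\le\|F\|$, this yields

$$\|G\|+\|H\|\le C\|F\|,\qquad\|G\|_{L^2}\le Ch^s\|F\|.\tag{A.3}$$

*Step 3: the near part.* The function $a(\xi)=(\mu^2+|\xi|^2)^{1/2}$ is $1$-Lipschitz, and $s>1$. Therefore

$$|a(\xi)^s-a(\zeta)^s|\le C\big(|\xi-\zeta|\,a(\zeta)^{s-1}+|\xi-\zeta|^s\big).$$

Writing the commutator in Fourier variables and applying Young's inequality, we get

$$\|[\mathcal D,\vartheta]G\|_{L^2}\le C\big\||\xi|\hat\vartheta\big\|_{L^1}\|a^{s-1}\hat G\|_{L^2}+C\big\||\xi|^s\hat\vartheta\big\|_{L^1}\|G\|_{L^2}.$$

By Hölder's inequality and (A.3),

$$\|a^{s-1}\hat G\|_{L^2}\le C\|G\|^{1-1/s}\|G\|_{L^2}^{1/s}\le Ch\|F\|.$$

From (2.5) we have $|\hat b(t)|\le C\min(1,|t|^{-1})(1+\delta|t|)^{-s-1}$. Consequently

$$\int(1+\delta|\xi|)^s|\hat\vartheta(\xi)|\,d\xi\le C\log^d(1/\delta).$$

Since $h/\delta\le2\eta^2/C_0\le1$ and $\eta\log^d(2/\eta)\le C$, we conclude that

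$$\|[\mathcal D,\vartheta]G\|_{L^2}\le C\log^d(1/\delta)\Big(\frac h\delta+\frac{h^s}{\delta^s}\Big)\|F\|\le\frac{C\eta}{C_0}\|F\|.\tag{A.4}$$

*Step 4: the far part.* The function $H$ vanishes on $Q_M$, where $M\ge4$, and $\vartheta$ is supported in $Q_2$. Hence $[\mathcal D,\vartheta]H=-\vartheta\,\mathcal DH$. Away from the origin, the convolution kernel of $\mathcal D$ is

$$\frac1{\Gamma(-s/2)}\int_0^\infty t^{-1-s/2}e^{-\mu^2t}(4\pi t)^{-d/2}e^{-|x|^2/(4t)}\,dt.$$

This is the Bessel potential formula, continued analytically in the order. It vanishes when $s$ is an even integer. In all cases its modulus is at most $C|x|^{-d-s}$, uniformly in $\mu$. Thus

$$\sup_{Q_2}|\mathcal DH|\le C\int_{\mathbb R^d\setminus Q_M}|H(x)|\,|x|^{-d-s}\,dx.\tag{A.5}$$

To bound the growth of $H$, let $P_0=0$, and for $j\ge1$ let $P_j$ be the polynomial (A.1) for $H$ on $Q_{2^jM}$. Then $|P_j-P_{j-1}|\le C(2^jM)^\nu|H|_s$ on $Q_{2^{j-1}M}$. On $Q_{2^lM}$ with $l\ge j$, this bound grows by a factor of at most $C2^{(l-j)m}$. Summing over $j\le l$ gives

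$$\sup_{Q_{2^lM}}|H|\le C(l+1)\,2^{l\max(\nu,m)}M^\nu|H|_s.$$

As $\max(\nu,m)<s$, we can sum (A.5) over dyadic shells. Using (A.3) and $d\ge2$, we obtain

$$\|[\mathcal D,\vartheta]H\|_{L^2}\le CM^{\nu-s}\|F\|=CM^{-d/2}\|F\|\le\frac{C\eta}{C_0}\|F\|.\tag{A.6}$$

For $C_0$ large enough, (A.4) and (A.6) imply (2.7). ∎

### A.2 Proof of Theorem 2.2

The functions $\chi_i$ and $(1\pm\mathrm i\vartheta)^{-1}$ have bounded derivatives up to order $\lceil s\rceil$. Multiplication by them therefore preserves the complexification of $\mathcal H_W$. Put

$$u=\chi_2+\mathrm i\chi_1=\frac{1+\mathrm i\vartheta}{1-\mathrm i\vartheta}.$$

For complex $F\in\mathcal H_W$, let $G=F/(1-\mathrm i\vartheta)$ and $A=\|(1+\vartheta^2)^{1/2}\mathcal DG\|_{L^2}\ge\|G\|$. We have

$$\mathcal D\big((1\pm\mathrm i\vartheta)G\big)=(1\pm\mathrm i\vartheta)\mathcal DG\pm\mathrm i[\mathcal D,\vartheta]G.$$

By Lemma 2.1, both $\|F\|=\|(1-\mathrm i\vartheta)G\|$ and $\|uF\|=\|(1+\mathrm i\vartheta)G\|$ lie between $(1-\eta)A$ and $(1+\eta)A$. Hence $\|uF\|^2\le\Lambda\|F\|^2$. By conjugation, the same holds for $\bar u$.

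Since $\mathcal D$ maps real functions to real functions, the squared norms of real and imaginary parts add. For real $F,F_1,F_2\in\mathcal H_W$, consider $uF$ and the real part of $\bar u(F_2+\mathrm iF_1)$. We find

$$\|\chi_1F\|^2+\|\chi_2F\|^2\le\Lambda\|F\|^2,\tag{A.7}$$

$$\|\chi_1F_1+\chi_2F_2\|^2\le\Lambda\big(\|F_1\|^2+\|F_2\|^2\big).\tag{A.8}$$

Next, the surjective map $(F,e)\mapsto F|_Y+\Sigma_Y^{1/2}e$ on $\mathcal H_W\times\mathbb R^Y$, composed with its adjoint, is $\mathbb K_{Y|W}$. The formula for a solution of least norm gives

$$f^\top\mathbb K_{Y|W}^{-1}f=\min\big\{\|F\|^2+|e|^2:\ F\in\mathcal H_W,\ F|_Y+\Sigma_Y^{1/2}e=f\big\}.\tag{A.9}$$

The same formula holds on $Y_1$ and $Y_2$.

Let $(F,e)$ be the minimizer for $f$. Because $\Sigma$ is diagonal, $(\chi_iF,E_ie)$ is admissible for the data $E_if$ on $Y_i$. Also $|E_1e|^2+|E_2e|^2=|e|^2$. By (A.7),

$$\sum_i(E_if)^\top\mathbb K_{Y_i|W}^{-1}(E_if)\le\Lambda\,f^\top\mathbb K_{Y|W}^{-1}f.$$

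Conversely, let $(F_i,e_i)$ be the minimizer for $E_if$ on $Y_i$. Put $F=\sum_i\chi_iF_i$ and $e=\sum_iE_i^\top e_i$. Since $\chi_i$ vanishes on $Y\setminus Y_i$,

$$F|_Y+\Sigma_Y^{1/2}e=(\chi_1^2+\chi_2^2)f=f.$$

The Cauchy–Schwarz inequality at each point gives $|e|^2\le|e_1|^2+|e_2|^2$. By (A.8) and (A.9),

$$f^\top\mathbb K_{Y|W}^{-1}f\le\Lambda\sum_i(E_if)^\top\mathbb K_{Y_i|W}^{-1}(E_if).$$

The two inequalities prove (2.9). ∎

## B Details for Section 3

### B.1 Proof of Lemma 3.1

Let $q=\lceil n/(4d)\rceil$. Let $t_i^-$ and $t_i^+$ be the $q$-th smallest and $q$-th largest $i$-th coordinates of the points, counted with multiplicity. The box $\prod_i[t_i^-,t_i^+]$ omits at most $2d(q-1)<n/2$ points. It thus contains at least two points, so its longest side has length $w>0$. Say that this side is in direction $i$.

Divide the box into $3^d$ congruent closed boxes. One of them contains at least $\gamma n$ points. Let $x_0$ be its center and put $\rho_0=w/6$. The cube $|x-x_0|_\infty\le\rho_0$ contains these points.

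The concentric cube of radius $2\rho_0$ has side $2w/3<w$. It therefore misses all points whose $i$-th coordinate is at most $t_i^-$, or all points whose $i$-th coordinate is at least $t_i^+$. In either case it misses at least $q\ge\gamma n$ points.

Put $\rho_j=(1+j\eta)\rho_0$. Among the disjoint shells $\rho_j<|x-x_0|_\infty<\rho_{j+1}$ with $0\le j<1/\eta$, one contains at most $\eta n$ points. For this $j$, take $\rho=\rho_j$ and $\delta=\eta/(1+j\eta)$, so that $(1+\delta)\rho=\rho_{j+1}$.

The points of the smaller cube are not in $Y_2$, and the points outside the larger cube are not in $Y_1$. The intersection $Y_1\cap Y_2$ lies in the chosen shell. This proves (3.1). All choices are made by sorting and counting. ∎

### B.2 Proof of Theorem 3.2

*Size of the recursion.* By (3.1), a node at depth $j$ has at most $e^{-\gamma j}N$ points. The depth is therefore at most $J$, and every conditioning set has at most $Jr$ points. Since $(1+\eta)^J\le2$, the descendants at any fixed depth of a node with $n$ points have at most $2n$ points in total. In particular, each depth has at most $2N/r$ internal nodes. Each node contributes at most $|Y|$ rows to $\mathbb D$, so there are $O(NJ)$ rows.

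*Steps 2 and 4 can be carried out.* Consider the points of $Y$ in the cube $|x-x_0|_\infty\le4M\rho$. Compute the first coordinate of each $x-x_0$ modulo $h\rho$ by binary search. Shift the grid $x_0+h\rho\mathbb Z^d$ in the first coordinate by half the smallest positive residue, or by $h\rho/2$ if there is none. The shifted grid avoids $Y$.

Next, order $W$ with $Z$ first, and let $\mathbb L\mathbb L^\top$ be the Cholesky factorization of $k(W,W)$. The columns of $k(Y,W)\mathbb L^{-\top}$ indexed by $W\setminus Z$ form the required matrix $V$.

*Accuracy.* We show by induction that, at a node of height at most $j$,

$$\mathbb D_{Y|Z}^\top\mathbb D_{Y|Z}\approx_{\Lambda^j}\mathbb K_{Y|Z}^{-1}.$$

At a leaf there is equality. At an internal node, the induction hypothesis and Theorem 2.2 give $\mathbb B^\top\mathbb B\approx_{\Lambda^j}\mathbb K_{Y|W}^{-1}$. The vector $\mathbb Pf$ minimizes $|\mathbb B(f-Vv)|^2+|v|^2$ over $v$. By the Woodbury identity, the minimum is

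$$|\mathbb D_{Y|Z}f|^2=f^\top\big((\mathbb B^\top\mathbb B)^{-1}+VV^\top\big)^{-1}f.$$

The relation $\approx_{\Lambda^j}$ is preserved by inverting both sides and by adding $VV^\top$ to both sides. As $\mathbb K_{Y|W}+VV^\top=\mathbb K_{Y|Z}$, the induction is complete. Finally,

$$\Lambda^J\le e^{5\eta J}\le e^{\varepsilon/2}\le1+\varepsilon,$$

which proves (3.3).

*Cost of applying the filter.* Apart from one call to each child, applying $\mathbb D_{Y|Z}$ or its transpose costs $O(|Y|r)$. This also holds at leaves. The total cost for a node with $n$ points and its descendants is $O(nrJ)$.

*Cost of the construction.* At an internal node with $n>r$ points, computing $V$ costs

$$O\big((Jr)^3+n(Jr)^2\big)=O(nr^2J^3).$$

Computing $\mathbb P$ requires at most $r$ applications of $\mathbb B^\top\mathbb B$ and $O(nr^2)$ further operations. Step 2 is cheaper. A leaf costs $O((Jr)^3)$, which we charge to its parent. If the root is itself a leaf, the cost is $O(N^3)=O(Nr^2)$.

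Summing over all depths gives $O(Nr^2J^4)$. The stated bounds follow from $J=O(\log N)$ and $r=O((J/\varepsilon)^{4d})$. ∎

### B.3 Proof of Lemma 3.3

*Step 1: a tree with gaps.* For $A\subset X$, let $l(A)$ be the length of the longest side of its bounding box. If $|A|\ge2$, project $A$ onto that side. There are fewer than $N$ gaps between consecutive projections. One of them therefore meets the middle third of the side in an interval of length at least $l(A)/(3N)$. Cut $A$ at the midpoint of this interval.

Starting from $X$, this produces a binary tree with singleton leaves. Write $A^+$ for the parent of $A$. Since $l$ does not increase down the tree,

$$\operatorname{dist}(A,X\setminus A)\ge\frac{l(A^+)}{3N}.\tag{B.1}$$

To build the tree, keep the points in $d$ sorted doubly linked lists, and search for a suitable gap from both ends in alternation. The search takes time proportional to the size of the smaller child. Remove that child from the lists and sort it afresh. Each point belongs to a smaller child at most $\log_2N$ times, so the total cost is $O(N\log^2N)$.

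*Step 2: separated pairs.* Because every cut lies in the middle third of the longest side, this is a fair split tree in the sense of Callahan & Kosaraju (1995). Call two nodes *separated* if their bounding boxes lie in balls of a common radius whose distance is at least $R$ times that radius. The constant $R=R(d)$ is fixed in Step 3.

Start from each pair of siblings. Whenever a pair is not separated, replace the node with the larger value of $l$ by each of its two children in turn. Callahan and Kosaraju prove that, on a fair split tree, this procedure takes $O(N)$ operations and returns $O(N)$ separated pairs $\{A,B\}$. Every pair of distinct points of $X$ is covered exactly once.

For a returned pair, choose $x_A\in A$ and $x_B\in B$, and put $\ell=|x_A-x_B|$. We claim that

$$\ell\le C\min\big(l(A^+),l(B^+)\big).$$

This is clear for siblings. Otherwise the pair came from, say, $\{A^+,B\}$, which was not separated and had $l(A^+)\ge l(B)$. Hence $\ell\le Cl(A^+)$. The nodes split along the procedure, beginning with the common parent of the initial siblings, have nonincreasing $l$. Thus $l(B^+)\ge l(A^+)$, and the claim follows. With (B.1), we obtain

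$$\operatorname{dist}(A,X\setminus A)\ge c\ell/N,\qquad\operatorname{dist}(B,X\setminus B)\ge c\ell/N.\tag{B.2}$$

*Step 3: polynomial approximation.* Put $\ell_*=\min(1,\ell)$. Consider the complex polydisc of radius $\ell/(16\sqrt d)$ about $(x_A,x_B)$. There, $z=x-x'$ satisfies $\operatorname{Re}(z\cdot z)\ge\ell^2/2$ and $|z|\le2\ell$. By (2.1), $k$ extends holomorphically to this polydisc, with $|k|\le1$. For multi-indices of order $|\beta|=m_0:=\lfloor2\nu\rfloor+1$,

$$|\partial^\beta k|\le C\int_0^\infty t^{\nu-1-m_0/2}e^{-\ell^2/(16t)}\,dt\le C\ell^{2\nu-m_0}.$$

Hence, on the polydisc, $k$ differs from a polynomial of degree less than $m_0$ by at most $C\ell_*^{2\nu}$.

Let $\lambda=4\ell/R$. Then $A$ lies within distance $\lambda/2$ of $x_A$, and $B$ lies within distance $\lambda/2$ of $x_B$. For an integer $p>m_0$, let $P_{AB}$ interpolate $k$ on the tensor grid with $p$ equispaced nodes per variable in the box $(x_A,x_B)+[-\lambda,\lambda]^{2d}$.

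For large $R$, Cauchy's estimates bound the Taylor remainder of $k$ of order $p$ by $C\ell_*^{2\nu}(128\sqrt d/R)^p$ on the polydisc of radius $2\lambda$. Interpolation reproduces the Taylor polynomial. By Lagrange's formula, its norm from the grid values to the supremum on this polydisc is at most $(3e)^{2dp}$. We can therefore fix $R=R(d)$ so large that $|k-P_{AB}|\le C2^{-p}\ell_*^{2\nu}$ on this polydisc. On the real box, Cauchy's estimates then give

$$|\partial^\beta(k-P_{AB})|\le C_\beta\,2^{-p}\ell_*^{2\nu-|\beta|}\qquad\text{for all }\beta.\tag{B.3}$$

Define $\widetilde{\mathbb K}$ to have entries $P_{AB}(x,x')$ on $A\times B$, the transposed entries on $B\times A$, and the same diagonal as $\mathbb K$.

*Step 4: relative error.* Let $w=c\ell_*/N\le1$, with $c$ small. By mollifying the indicator of a neighborhood of $A$, choose a smooth function $\phi_A$ with the following properties. It equals $1$ on $A$, it is supported within distance $w$ of $A$, and $|\partial^\beta\phi_A|\le C_\beta w^{-|\beta|}$. By (B.2), it vanishes on $X\setminus A$. Choose $\phi_B$ in the same way, and put

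$$S(x,x')=\phi_A(x)\,\phi_B(x')\,(k-P_{AB})(x,x').$$

On $X\times X$, this function is exactly the $A\times B$ block of $\mathbb K-\widetilde{\mathbb K}$, extended by zero. Its support lies in the box of Step 3 and has volume at most $C(Nw^d)^2$. By (B.3),

$$\|\partial^\beta S\|_{L^2}\le C_\beta\,2^{-p}\ell_*^{2\nu}Nw^{d-|\beta|}.$$

Interpolating between integer orders and using $d-2s=-2\nu$, we get

$$\|(\mathcal D\otimes\mathcal D)S\|_{L^2}\le C\|S\|_{H^{2s}(\mathbb R^{2d})}\le C2^{-p}\ell_*^{2\nu}Nw^{-2\nu}\le C2^{-p}N^{1+2\nu}.$$

The scale $\ell$ has cancelled from this bound.

For $v\in\mathbb R^N$, the function $F_v=\sum_iv_ik(\cdot,x_i)$ satisfies $\|F_v\|\le\|v\|_{\mathbb K}$. The reproducing property in each variable gives

$$\Big|\sum_{i,j}v_iv_jS(x_i,x_j)\Big|=\big|\langle(\mathcal D\otimes\mathcal D)S,\ \mathcal DF_v\otimes\mathcal DF_v\rangle_{L^2}\big|\le C2^{-p}N^{1+2\nu}\|v\|_{\mathbb K}^2.$$

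Summing over the $O(N)$ pairs, we find

$$|v^\top(\mathbb K-\widetilde{\mathbb K})v|\le C2^{-p}N^{2+2\nu}\|v\|_{\mathbb K}^2.$$

Thus (3.4) holds for some $p=O(\log(N/\tau))$.

*Step 5: cost.* The monomial coefficients of each $P_{AB}$ are found in $O(p^{2d+1})$ operations, by interpolating in one variable at a time. To apply $\widetilde{\mathbb K}$ to $v$, first compute the $p^d$ moments $\sum_{x_i\in A}v_ix_i^\beta$ of every node by adding those of its children. Each pair then converts the moments of one node into a polynomial attached to the other, at cost $O(p^{2d})$. Finally, add these polynomials down the tree, evaluate them at the leaves and add the diagonal term. The total cost is $O(Np^{2d+1})$. ∎

### B.4 Proof of Theorem 3.4

Construct $\mathbb D$ by Theorem 3.2 with accuracy $1/4$. Construct $\widetilde{\mathbb K}$ by Lemma 3.3 with $\tau=\varepsilon/8$. Put $\mathbb U=\mathbb D\widetilde{\mathbb K}^{1/2}$, a matrix that is used only in the analysis. By (3.3) and (3.4), the spectrum of $\mathbb U^\top\mathbb U$ lies in

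$$\big[\tfrac45\cdot\tfrac78,\ \tfrac54\cdot\tfrac98\big]\subset\big[\tfrac12,\tfrac32\big].$$

We first prove part 1. Run (2.4) with $\widetilde{\mathbb K}$ in place of $\mathbb K$. The fixed point is $\tilde\alpha=\widetilde{\mathbb K}^{-1}y$, and each step at least halves the distance to it in the norm $\|\cdot\|_{\widetilde{\mathbb K}}$. By (3.4),

$$\|\tilde\alpha-\alpha^*\|_{\mathbb K}\le\frac{\tau}{1-\tau}\|\alpha^*\|_{\mathbb K}\le\frac\varepsilon7\|\alpha^*\|_{\mathbb K},\qquad\|\alpha_j-\tilde\alpha\|_{\mathbb K}\le2^{1-j}\|\alpha^*\|_{\mathbb K}.$$

Hence $j=\lceil\log_2(4/\varepsilon)\rceil$ steps suffice.

For part 2, let $P$ be a Taylor polynomial of $t^{-1/2}$ at $t=1$ such that $|tP(t)^2-1|\le\varepsilon/2$ on $[1/2,3/2]$. Degree $O(\log(2/\varepsilon))$ is enough. For a standard normal vector $g$, return

$$\widetilde{\mathbb K}\,\mathbb D^\top P\big(\mathbb D\widetilde{\mathbb K}\mathbb D^\top\big)g=\widetilde{\mathbb K}^{1/2}\,\mathbb U^\top P(\mathbb U\mathbb U^\top)\,g.$$

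Its covariance is $\widetilde{\mathbb K}^{1/2}\,\mathbb U^\top\mathbb U\,P(\mathbb U^\top\mathbb U)^2\,\widetilde{\mathbb K}^{1/2}$. This lies between $(1-\varepsilon/2)\widetilde{\mathbb K}$ and $(1+\varepsilon/2)\widetilde{\mathbb K}$, and hence between $(1-\varepsilon)\mathbb K$ and $(1+\varepsilon)\mathbb K$.

Both algorithms use $O(\log(2/\varepsilon))$ products with $\mathbb D$, $\mathbb D^\top$ and $\widetilde{\mathbb K}$. By Theorem 3.2 and Lemma 3.3, their total cost, including the setup, is $O(N\log^{8d+4}(N/\varepsilon))$. ∎
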